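# Integrality Gaps and Approximation for the Evasive Flow Capturing Problem

Claude

*Autonomous unpublished manuscript*

In the Evasive Flow Capturing Problem (EFCP), stations are placed on the arcs of a directed network, and a vehicle flow is captured only if every route within its deviation tolerance meets a station. The pathcut formulation of this problem has an integrality gap that can be linear in the number $n$ of nodes. We study the relaxation obtained by adding every inequality that is valid for a single flow. We first prove that its gap is $O(\sqrt{n\log n}+\lambda)$ for any network and any number of flows, where $\lambda$ is the largest tolerance. We then derive a randomized polynomial-time algorithm that respects all tolerances exactly. Its ratio is $n^{1/2+o(1)}$ when the lengths are polynomially bounded integers and $\lambda\le\sqrt n$. For directed length-bounded multicut, the condition on $\lambda$ is not needed. We finally construct, for every fixed rational tolerance, instances on which the gap is at least $n^{1/3-o(1)}$. A variant of these instances shows that the directed flow-cut gap is at least $n^{1/5-o(1)}$, which improves on the exponent $1/7$ of Chuzhoy and Khanna.

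*Key words:* evasive flow capturing, length-bounded multicut, integrality gap, column generation, randomized rounding

## 1. Introduction

This paper establishes worst-case guarantees for the Evasive Flow Capturing Problem (EFCP). An authority installs inspection stations on a road network, and unlawful drivers avoid them whenever the detour is short enough. The authority minimizes the cost of the stations plus the damage caused by the drivers who escape.

The problem was introduced by Marković, Ryzhov, and Schonfeld (2015), and pessimistic variants were studied by Bogyrbayeva and Kwon (2021). Arslan, Jabali, and Laporte (2018) derived a pathcut formulation, studied its facets and solved it by branch-and-cut. Each of their inequalities concerns one flow. This raises two questions. How close to the optimum can such inequalities bring the linear relaxation? Can a solution of that quality be found in polynomial time?

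When every flow must be captured, the EFCP is the directed length-bounded multicut problem. For one origin-destination (OD) pair with unit lengths and costs, Baier et al. (2010) gave an $O(n^{2/3})$-approximation. Lee (2017) excluded constant ratios under the Unique Games Conjecture. For many pairs, the available guarantees grow linearly with the number of arcs on an acceptable path (see, e.g., Kuhnle, Crawford, and Thai 2018). We know of no published sublinear ratio for this case.

More is known for infinite tolerances, which give the directed multicut problem. Cheriyan, Karloff, and Rabani (2005) bounded its integrality gap by $O(\sqrt{n\log n})$, Gupta (2003) by $O(\sqrt n)$, and Agarwal, Alon, and Charikar (2007) by $\tilde O(n^{11/23})$. Bodwin and Samborska (2026) improved the bound further. Chuzhoy and Khanna (2009) proved a lower bound of $\tilde\Omega(n^{1/7})$, and ruled out ratios $2^{O(\log^{1-\epsilon}n)}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. The usual charging argument relies on the fact that two nodes can be disconnected only once. With finite tolerances a station may merely increase their distance, and this can happen many times.

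Our contributions are the following:

- We prove that the inequalities valid for single flows reduce the gap to $O(\sqrt{n\log n}+\lambda)$, where $\lambda$ is the largest tolerance (Theorem 1). The bound is independent of the magnitudes of the lengths and costs, and of the number of flows.
- We give a randomized polynomial-time algorithm whose ratio is $n^{1/2+o(1)}$ for polynomially bounded integer lengths and $\lambda\le\sqrt n$ (Theorem 2). No tolerance is relaxed.
- We show that, for any fixed rational tolerance, no family of single-flow inequalities brings the worst-case gap below $n^{1/3-o(1)}$ (Theorem 3).
- We deduce a lower bound of $n^{1/5-o(1)}$ on the integrality gap of directed multicut (Corollary 1).

Section 2 defines the problem and its relaxations. Section 3 contains the upper bounds and Section 4 the lower bounds. Conclusions follow in Section 5.

## 2. Formal Problem Definition

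Let $G=(N,A)$ be a directed network with $n$ nodes and no parallel arcs. Arc $e$ has a positive integer length $d_e$ and a nonnegative integer station cost $w_e$. For $X\subseteq A$, let $w(X)=\sum_{e\in X}w_e$, and let $\xi_X(i,j)$ be the distance from $i$ to $j$ in $G-X$.

A flow $f\in F$ has an origin $s_f$, a destination $t_f\ne s_f$ reachable from it, a rational tolerance $\lambda_f\ge1$ and an integer damage coefficient $c_f\ge0$. We write
$$\xi_f=\xi_\emptyset(s_f,t_f),\qquad \bar\lambda_f=\lfloor\lambda_f\xi_f\rfloor,\qquad \lambda=\max_f\lambda_f,\qquad \bar\lambda=\max_f\bar\lambda_f .$$
Let $P_f$ be the set of $s_f$–$t_f$ paths of length at most $\bar\lambda_f$. A set $X$ *captures* $f$ if it meets every path of $P_f$, and $\mathcal X_f$ is the family of such sets. The EFCP asks for
$$z^*=\min_{X\subseteq A}\Big\{w(X)+\sum_{f:\,X\notin\mathcal X_f}c_f\,\xi_X(s_f,t_f)\Big\}.$$

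The pathcut model of Arslan, Jabali, and Laporte (2018) is
$$\text{(PM)}\qquad\text{minimize }\sum_{e\in A}w_ex_e+\sum_{f\in F}\sum_{e\in A}c_fd_er^f_e\tag{1}$$
subject to $x\in\{0,1\}^A$ and, for every $f\in F$,
$$u_f+\sum_{e\in P}x_e\ge1\quad(P\in P_f),\qquad u_f\ge0,\tag{2}$$
$$r^f\text{ is an }s_f\text{–}t_f\text{ flow of value }u_f,\qquad 0\le r^f_e\le1-x_e\quad(e\in A).\tag{3}$$

**Remark 1.** The gap of PM is $\Omega(n)$ already for one flow, by a version of the chain example of Baier et al. (2010). Join $2k$ arcs of unit length and unit cost in series. Give each a bypass made of two unit-length arcs of cost $k+1$, and set $\lambda_f=3/2$ and $c_f=k+1$. Every path of $P_f$ uses at least $k$ cheap arcs, so the value $1/k$ on these arcs gives a fractional solution of cost 2. However, $z^*=k+1$.

Let $\mathscr P_f$ be the convex hull of the points $(x,u_f,r^f)$ with binary $x$ that satisfy (2)–(3) for flow $f$. The *convexified model* (CM) minimizes (1) subject to $(x,u_f,r^f)\in\mathscr P_f$ for all $f$. Its value $z_{\rm CM}\le z^*$ is the best bound attainable with inequalities that are valid for individual flows.

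## 3. Methodology

In Section 3.1 we replace CM with a weaker model suited to column generation. We round its solutions in Section 3.2, which proves the gap bound. Section 3.3 treats the pricing problem, and Section 3.4 assembles the algorithm.

### 3.1. A Decomposed Model

We introduce a variable $\mu_{fX}$ for each capturing set:
$$\text{(DM)}\qquad\text{minimize }\sum_{e\in A}w_ex_e+\sum_{f\in F}c_f\xi_fu_f$$
subject to $x,u,\mu\ge0$ and
$$u_f+\sum_{X\in\mathcal X_f}\mu_{fX}\ge1\quad(f\in F),\qquad\sum_{X\in\mathcal X_f:\,e\in X}\mu_{fX}\le x_e\quad(f\in F,\ e\in A).$$

**Proposition 1.** *The optimal value of DM satisfies $z_{\rm DM}\le z_{\rm CM}$.*

*Proof.* Take a solution of CM and, for each $f$, write $(x,u_f,r^f)$ as a convex combination of points with binary $x$. The points whose stations capture $f$ define $\mu_f$. Redefine $u_f$ as the total weight of the other points. Each of these sends at least one unit from $s_f$ to $t_f$, and therefore has damage at least $c_f\xi_f$. □

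### 3.2. Rounding in Random Order

Suppose that each of $k$ flows has a probability distribution on $\mathcal X_f$ with $\Pr[e\in X]\le p_e$ for all $e$. Given a threshold $\theta>0$, start with $S=\{e:p_e\ge\theta\}$. Call a node $v$ *exposed* to $f$ if, for the current set $S$,
$$\xi_S(s_f,v)+\xi_S(v,t_f)\le\bar\lambda_f .$$
Repeat the following step until all $k$ flows have been processed:

1. Choose an unprocessed flow $f$ uniformly at random.
2. Draw $X$ from the distribution of $f$.
3. Add to $S$ the arcs of $X$ whose tails are exposed to $f$.

All nodes of a path of $P_f$ that avoids $S$ are exposed, so the step captures $f$.

To bound the cost we charge steps to pairs of nodes, as Gupta (2003) does. Since a distance can increase many times, each flow sets a target for it. In a random order, only logarithmically many flows should have a target that is not yet met, much as in the record-counting argument of Cohen (1997).

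Let $\tau_f(i,j)\in[0,\infty]$ be the largest $\tau$ such that $\Pr[\xi_X(i,j)\ge\tau]\ge1/4$ under the distribution of $f$. The current *target* is
$$g_f(i,j)=\min\{\tau_f(i,j),\ \bar\lambda_f+1-\xi_S(s_f,i)-\xi_S(j,t_f)\}.$$
We say that $f$ *claims* $(i,j)$ if $\xi_S(i,j)<g_f(i,j)$. Exposure, targets and claims are evaluated at the start of a step.

**Lemma 1.** *For each pair $(i,j)$, the expected number of steps in which the chosen flow claims $(i,j)$ is at most $8\log_2(2k)$.*

*Proof.* As $S$ grows, distances never decrease and targets never increase. Hence the set of unprocessed claimants only shrinks.

Suppose that the chosen flow $f$ is a claimant and that its sample satisfies $\xi_X(i,j)\ge\tau_f(i,j)$. We show that the new distance from $i$ to $j$ is at least $g_f(i,j)$. Otherwise a shorter $i$–$j$ path survives the step. By the second term of the target, all its nodes were exposed to $f$, so it avoids $X$. Its length is then at least $\tau_f(i,j)\ge g_f(i,j)$, a contradiction. Every claimant whose target is at most $g_f(i,j)$ therefore stops claiming.

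Condition on the past and on the chosen flow being one of the $m$ current claimants. It is uniform among them. With probability at least $1/2$, it is among the first $\lceil m/2\rceil$ in nonincreasing order of target. Given the flow, the sample satisfies the above condition with probability at least $1/4$. Thus, with probability at least $1/8$, fewer than $m/2$ claimants remain. Such a halving occurs at most $\log_2(2k)$ times. □

Let $y_j$ be the largest $p_e$ over the arcs incident to $j$ with $p_e<\theta$, or zero if there is none. Then
$$Y:=\sum_{j\in N}y_j\le\min\{n\theta,\ 2\|p\|_1\}.\tag{4}$$

**Lemma 2.** *If $v$ is exposed to $f$, then the nodes $j$ for which $f$ claims $(v,j)$ or $(j,v)$ have total $y$-weight at least $1/4$.*

*Proof.* Every $X\in\mathcal X_f$ satisfies
$$\xi_X(s_f,v)+\xi_X(v,t_f)>\bar\lambda_f\ge\xi_S(s_f,v)+\xi_S(v,t_f).$$
By symmetry, assume that the event $\mathcal E=\{\xi_X(v,t_f)>\xi_S(v,t_f)\}$ has probability at least $1/2$. Let $P$ be a shortest $v$–$t_f$ path in $G-S$. The event $\mathcal E$ forces $X$ to meet $P$, so $\sum_{e\in P}p_e\ge1/2$.

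Let $J$ consist of the nodes $j$ of $P$ whose suffix $P[j,t_f]$ has total $p$-value at most $1/4$. Then $v\notin J$, and the arcs of $P$ with heads in $J$ have total $p$-value greater than $1/4$. None of them is in $S$, so $\sum_{j\in J}y_j\ge1/4$.

Fix $j\in J$. With probability at least $1/4$, the event $\mathcal E$ holds and $X$ misses $P[j,t_f]$. In that case
$$\xi_X(v,j)\ge\xi_X(v,t_f)-\xi_S(j,t_f)>\xi_S(v,j).$$
Hence $\tau_f(v,j)>\xi_S(v,j)$. Since $v$ is exposed and $j$ lies on $P$, we also have $\xi_S(s_f,v)+\xi_S(v,j)+\xi_S(j,t_f)\le\bar\lambda_f$. Therefore $f$ claims $(v,j)$. □

**Proposition 2.** *For a suitable $\theta$, the procedure captures all $k$ flows at an expected station cost of at most*
$$\min\Big\{16\sqrt{n\log_2(2k)},\ 1+128\,\|p\|_1\log_2(2k)\Big\}\sum_{e\in A}w_ep_e .$$

*Proof.* By Lemmas 1 and 2, the expected number of steps in which a given node is exposed to the chosen flow is at most $4\sum_jy_j\cdot2\cdot8\log_2(2k)=64Y\log_2(2k)$. In each such step, an arc $e$ leaving that node is added with probability at most $p_e$. Including the initial set,
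$$\mathbb E\,w(S)\le\big(1/\theta+64Y\log_2(2k)\big)\sum_ew_ep_e .$$
Apply (4) with $1/\theta=8\sqrt{n\log_2(2k)}$ or with $\theta=1$. □

**Theorem 1.** *Every EFCP instance satisfies $z^*\le O(\sqrt{n\log n}+\lambda)\,z_{\rm CM}$. More precisely, an explicitly given solution $(x,u,\mu)$ of DM with value $z$ can be rounded in randomized polynomial time to a solution of expected cost*
$$O\Big(\lambda+\min\big\{\sqrt{n\log n},\ \|x\|_1\log n\big\}\Big)\,z .$$

*Proof.* We capture the flows with $u_f<1/2$. Among those with the same OD pair, it suffices to capture one with the largest $\bar\lambda_f$, so $k\le n^2$. Normalizing $\mu_f$ gives a distribution with $p_e=2x_e$, and Proposition 2 bounds the station cost. Wherever the stations are, any other flow causes damage at most $c_f\bar\lambda_f\le2\lambda c_f\xi_fu_f$. The first statement follows from Proposition 1. □

### 3.3. Pricing Problem

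Generating a column of DM means capturing one flow at minimum cost. We need a subpolynomial ratio for this auxiliary problem, and we include a complete proof. In this section, costs are nonnegative rationals and lengths are nonnegative integers. We assume that $n$ is large, since bounded $n$ can be handled by enumeration.

Put $\ell=\lceil\log_2n\rceil$ and $K=2^{\lceil\sqrt{\ell\log_2\ell}\,\rceil}$. Let $R=K^I$ be the least power of $K$ that is at least $n^3$. We first suppose that some set $X^*$ has $\xi_{X^*}(s,t)\ge R$.

We use a relaxation in the style of Sherali and Adams (1990), whose hierarchy was applied to length-bounded cuts by Chlamtáč and Kolman (2020). For every set of at most three nodes, it contains a distribution of labels $\pi_i\in\{0,\dots,R\}$. These distributions agree on common subsets, and $\pi_s=0$ and $\pi_t=R$ with probability one. The objective is to minimize $\sum_ew_ex_e$, where
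$$x_e=\Pr[\pi_j-\pi_i>d_e]\qquad\text{for }e=(i,j).$$
This linear program has polynomial size. The labels $\min\{\xi_{X^*}(s,i),R\}$ show that its value $z_{\rm L}$ is at most $w(X^*)$.

Fix an optimal solution. For powers $a,b$ of $K$ with $1/R\le a\le1$ and $1\le b\le R$, define
$$U_{a,b}(i,j)=\int_0^b\min\{a,\ \Pr[\pi_j-\pi_i>\vartheta]\}\,d\vartheta .$$

**Lemma 3.** *The following statements hold.*

*(a) $U_{a,b}$ satisfies the triangle inequality.*

*(b) $U_{a,b}(i,j)\le ad_e+bx_e$ for every arc $e=(i,j)$.*

*(c) If $a>1/R$, $b>1$ and $U_{a,b}(i,j)\le ab/K^2$, then $U_{a,b}(i,j)\le U_{a,b/K}(i,j)+U_{a/K,b}(i,j)$.*

*Proof.* (a) The integral is a scaled conditional value-at-risk. It equals the maximum of $\mathbb E[Z\min\{(\pi_j-\pi_i)^+,b\}]$ over random variables $Z\in[0,1]$ with $\mathbb EZ\le a$. Apply this formula under the joint distribution of three labels, using the subadditivity of $\min\{(\cdot)^+,b\}$.

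(b) The integrand is at most $a$ everywhere and at most $x_e$ for $\vartheta\ge d_e$.

(c) The hypothesis forces $\Pr[\pi_j-\pi_i>b/K]\le a/K$. On $[b/K,b]$, the integrand thus equals that of $U_{a/K,b}$. □

Write $\Delta_e\psi=\psi(j)-\psi(i)$ for $e=(i,j)$. Let $\bar x_e=x_e+1/R$ and $\beta_h=2K^4(228\ell)^h$.

**Lemma 4.** *In randomized polynomial time, one can sample functions $\psi^{a,b}_v:N\to\mathbb Q$ for all $a,b$ and $v\in N$ such that, with $h=\log_K(abR)$:*

*(i) $|\psi^{a,b}_v(i)-U_{a,b}(v,i)|\le ab/K^3$ always holds for all $i$;*

*(ii) $\Pr[\Delta_e\psi^{a,b}_v>\beta_h\,a\,d_e]\le\beta_h\bar x_e/a$ for every arc $e$.*

*Proof.* We use induction on $h$. Abbreviate $U=U_{a,b}$, $\phi=U(v,\cdot)$, $\psi=\psi_v^{a,b}$ and $\varepsilon=ab/K^3$.

*Boundary cases.* If $a=1/R$, take $\psi=\phi$; the bound in (ii) exceeds one. Otherwise, if $b=1$, round $\phi$ down to a randomly shifted grid of spacing $\varepsilon$. When $d_e\ge1$, we have $\Delta_e\psi\le a+\varepsilon\le2ad_e$. When $d_e=0$, Lemma 3 gives $\Delta_e\phi\le x_e$, so $\Pr[\Delta_e\psi>0]\le K^3x_e/a$.

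*Construction.* In the remaining cases, put $T=\varepsilon/(12\ell)$ and draw $\kappa$ uniformly from $[0,T)$. Define a continuous staircase $\Sigma$ as follows. For each integer $m$, it rises with slope $K$ from $\kappa+mT$ to $\kappa+(m+1)T$ on the *ramp* $[\kappa+mT,\kappa+mT+T/K]$. It is constant between ramps. Thus $\Sigma$ moves no number by more than $T$. For $o\in N$, set
$$V_o=U_{a,b/K}(o,\cdot)+U_{a/K,b}(o,\cdot),\qquad\tilde V_o=\psi_o^{a,b/K}+\Sigma\circ\psi_o^{a/K,b}.$$
Since $K\ge24\ell$, induction gives $|\tilde V_o-V_o|\le T+2\varepsilon/K\le2T$.

We combine these functions by random shifts, a device of Linial and Saks (1993) and Miller, Peng, and Xu (2013). Draw independent $\gamma_o\in\{0,\dots,\ell\}$ with $\Pr[\gamma_o\ge m]=2^{-m}$ for $0\le m\le\ell$. With $B_i=\{o:U(o,i)\le K\varepsilon\}$, define
$$\psi(i)=\min_{o\in B_i}\big\{\phi(o)+2\tilde V_o(i)-8T\gamma_o\big\}.\tag{5}$$

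*Error.* The term of $o$ in (5) is within $4T$ of $Q_i(o):=\phi(o)+2V_o(i)-8T\gamma_o$. By Lemma 3(a) and (c),
$$Q_i(o)\ge\phi(i)+U(o,i)-8\ell T\quad(o\in B_i),\qquad Q_i(i)\le\phi(i).\tag{6}$$
Hence $|\psi-\phi|\le4T+8\ell T\le\varepsilon$, which is (i).

*Contenders.* Call $o\in B_i$ a *contender* at $i$ if $Q_i(o)$ is within $8T$ of the minimum of $Q_i$ over $B_i$. Every minimizer in (5) is a contender. By (6), contenders satisfy $U(o,i)\le2\varepsilon$.

There are at most six contenders in expectation. To see this, fix all shifts except $\gamma_o$, and let $m$ be the least value of $\gamma_o$, if any, that makes $o$ a contender. If $m\le\ell-2$, then $\gamma_o\ge m+2$ makes $o$ the unique minimizer of $Q_i$. Otherwise, $o$ is a contender with probability at most $2^{1-\ell}\le2/n$. Therefore
$$\Pr[o\text{ is a contender}]\le4\Pr[o\text{ is the unique minimizer}]+2/n,$$
and it remains to sum over $o$.

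*Arcs with $U(i,j)>\varepsilon/K$.* Here $ad_e+bx_e>ab/K^4$. If $x_e\ge a/(2K^4)$, then (ii) is trivial. Otherwise $ad_e>ab/(2K^4)>bx_e$, and (i) gives
$$\Delta_e\psi\le2ad_e+2\varepsilon\le(2+4K)ad_e\le\beta_had_e .$$

*Arcs with $U(i,j)\le\varepsilon/K$.* A minimizer $o$ at $i$ has $U(o,j)\le3\varepsilon$, so $o\in B_j$ and $\Delta_e\psi\le2\Delta_e\tilde V_o$. If $\Delta_e\psi>\beta_had_e$, some contender $o$ at $i$ must therefore satisfy
$$\Delta_e\psi_o^{a,b/K}>\beta_{h-1}ad_e\qquad\text{or}\qquad\Delta_e\big(\Sigma\circ\psi_o^{a/K,b}\big)>\beta_{h-1}ad_e.\tag{7}$$

For fixed $o$, the first event has probability at most $\beta_{h-1}\bar x_e/a$. The second requires $\Delta_e\psi_o^{a/K,b}>\beta_{h-1}(a/K)d_e$, which has probability at most $K\beta_{h-1}\bar x_e/a$. It also requires a ramp to overlap the interval between the two values of $\psi_o^{a/K,b}$. This interval has length at most $U(i,j)+2\varepsilon/K\le3\varepsilon/K$. The conditional probability of an overlap is thus at most $(36\ell+1)/K$.

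The contenders depend only on the new shifts $\gamma$, which are independent of the events (7). The probability in (ii) is consequently at most
$$6(36\ell+2)\beta_{h-1}\bar x_e/a\le\beta_h\bar x_e/a .$$

*Running time.* No independence among the earlier functions was used, so each of the $n(I+1)^2$ functions is computed once and then reused. The offsets can be drawn from a common rational grid containing all function values and ramp lengths, with the same probability bounds. □

**Proposition 3.** *For any flow and any nonnegative rational arc costs, a capturing set whose cost is at most*
$$\alpha=2^{O(\sqrt{\log n\log\log n})}\log(\bar\lambda+2)$$
*times the minimum can be found in expected polynomial time.*

*Proof.* Let $\beta=\beta_{2I}=2^{O(\sqrt{\log n\log\log n})}$. In the setting above, take $\psi=\psi_s^{1,R}$ and $X=\{e:\Delta_e\psi>\beta d_e\}$. Since $U_{1,R}(s,t)=R$, Lemma 4(i) gives $\psi(t)-\psi(s)\ge R/2$. Hence
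$$\xi_X(s,t)\ge R/(2\beta).\tag{8}$$
The probability that $X$ contains an arc with $x_e<1/R$ is at most $2\beta n^2/R\le1/4$. The other arcs of $X$ have expected cost at most $2\beta z_{\rm L}$. So $w(X)\le8\beta z_{\rm L}$ with probability at least $1/2$, and we resample until this holds.

Now let $X^*$ be a cheapest set capturing a flow $f$ from $s$ to $t$. Starting with $S=\emptyset$, repeat the following while the deficit $\delta=\bar\lambda_f+1-\xi_S(s,t)$ is positive. Put $\varphi(i)=\min\{\xi_S(s,i),\xi_S(s,t)\}$, and give each arc of $G-S$ the nonnegative length
$$\hat d_e=\lfloor 2R(d_e-\Delta_e\varphi)/\delta\rfloor .$$
Every $s$–$t$ path avoiding $S\cup X^*$ has $\hat d$-length at least $2R-n\ge R$. The first part of the proof therefore yields a set of cost at most $8\beta w(X^*)$, which we add to $S$. By (8), the original distance increases by at least $\delta/(4\beta)$. The deficit is an integer, so $O(\beta\log(\bar\lambda+2))$ rounds suffice. □

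### 3.4. The Algorithm

**Theorem 2.** *A randomized algorithm finds, in expected polynomial time, an EFCP solution of cost at most*
$$2^{O(\sqrt{\log n\log\log n})}\,\log(\bar\lambda+2)\,\big(\sqrt n+\lambda\big)\,z^* .$$
*The ratio is $n^{1/2+o(1)}$ if the lengths are polynomially bounded and $\lambda\le\sqrt n$.*

*Proof.* If the arcs of zero cost capture every flow with $c_f>0$, they are optimal. Otherwise $z_{\rm DM}\ge1$. We solve DM by approximate separation of its dual, as in Carr and Vempala (2002). The dual maximizes $\sum_f\eta_f$ over $\eta,\omega\ge0$ subject to
$$\eta_f\le c_f\xi_f,\qquad\sum_{f}\omega^f_e\le w_e,\qquad\eta_f\le\sum_{e\in X}\omega^f_e\quad(X\in\mathcal X_f).$$

For a target $\zeta$, add the constraint $\sum_f\eta_f\ge\zeta$ and run the ellipsoid method. Test the last family of constraints only on the sets returned by Proposition 3 for the costs $\omega^f$. If a point passes all tests, then $(\eta/\alpha,\omega)$ is dual feasible, so $\zeta\le\alpha z_{\rm DM}$. Otherwise, polynomially many generated constraints are inconsistent. By duality, their columns support a solution of DM with value below $\zeta$.

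Start with $\zeta=1+\sum_fc_f\xi_f$, for which no point passes, and halve $\zeta$ until one does. This happens at the latest when $\zeta\le1$. The preceding target supplies a solution of DM with polynomial support and value at most $2\alpha z_{\rm DM}$. Round it by Theorem 1, repeating until the cost is at most twice the bound on its expectation. □

**Remark 2.** In Theorems 1 and 2, the additive term $\lambda$ pays only for flows with $u_f\ge1/2$. For directed length-bounded multicut, take $c_f>4\alpha w(A)$, so that no such flow exists. The gap is then $O(\sqrt{n\log n})$, and the ratio is $n^{1/2+o(1)}$ for polynomially bounded lengths and arbitrary length bounds. (A bound exceeding the total length of the network can be reduced to that total.)

## 4. Worst-Case Study

We now show that the gap of CM can be polynomial. One level of our construction is essentially the gadget of Chuzhoy and Khanna (2009), with convex lengths keeping each flow on its own route, as in Coppersmith and Elkin (2006). The improvement comes from nesting many levels so that flows with nearby slopes share their smaller gadgets. This sharing was suggested by the consistent digital segments of Christ, Pálvölgyi, and Stojaković (2012).

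### 4.1. The Networks

Fix an integer $D\ge6$. In this section $q=2^D$, $K=8Dq\le q^2$ and $[K]=\{0,\dots,K-1\}$.

**Lemma 5.** *There are surjective colorings $\chi_0,\dots,\chi_{K-1}:[K]\to\{1,\dots,q\}$ such that every $Z\subseteq[K]$ contains a whole color class of at most $2|Z|$ of them.*

*Proof.* Choose the colorings independently and uniformly among those with classes of size $8D$. The statement is trivial if $Z$ is empty or $|Z|>K/2$. A fixed set of size $m\le K/2$ contains a class of a given coloring with probability at most $q2^{-8D}\le K^{-3}$. The probability that some such set does so for $m$ colorings is at most $K^{2m}K^{-3m}$. The sum of these bounds over $m\ge1$ is less than one. □

*Steps and windows.* Let $W_0$ be the one-letter word $0$. For $j\ge1$, let
$$W_j=j\,W_{j-1}\,j\,W_{j-1}\cdots j\,W_{j-1}\,j,$$
with $K$ copies of $W_{j-1}$. Each occurrence of the letter $j$ in $W_D$ is a *step* of level $j$. Each of the $K^{D-j}$ copies of $W_j$ in $W_D$ is a *window* of level $j$.

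*Slopes.* A *slope* of level $j$ is an integer $\sigma$ with $0\le\sigma<K^j$. It prescribes the *rise* $\lfloor\sigma/K^{j-i}\rfloor$ at each step of level $i\le j$. A step of level $i$ with rise $\rho$ has length
$$L_i(\rho)=1+K^{D-i}\rho(\rho+1)/2 .$$
Under any slope of level $D$, the total rise of $W_D$ is at most $H=D(K+1)K^D$. Its total length is at most $H'=(D+1)(K+1)K^{2D}$.

*Blocks.* A *block* of level $j$ is specified by a window and a slope $\sigma$ of level $j$, an integer initial height, and a *lane* $g\in[K]^{D-j}$. The rises determine a height at every position of the window. Each block has its own *entry* and *exit* nodes, placed at the two ends of the window at the corresponding heights.

A block of level 0 has one arc, from its entry to its exit, called a *unit arc*. A block of level $j\ge1$ has a *child* of level $j-1$ for each of its $K$ subwindows and each $o\in[K]$. This child has slope $\lfloor\sigma/K\rfloor$, lane $(g,o)$, and the heights of the parent on that subwindow. The parent gives it the color $\chi_{\sigma\bmod K}(o)$. The parent has arcs

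- from its entry to the entry of each child of color 1;
- from the exit of each child of color $m<q$ to the entry of each child of color $m+1$ in a later subwindow;
- from the exit of each child of color $q$ to its own exit.

Every arc spans the steps between its ends, with the rises prescribed by its block, and its length is the total length of these steps. An arc of a level-$j$ block spans at least one step of level $j$.

Blocks with the same specification are identical. A block therefore has at most one parent for each value of $\sigma\bmod K$. Two parents have common children in at most one subwindow, so no parallel arcs arise.

The network consists of the $HK^D$ blocks of level $D$ with initial heights in $\{1,\dots,H\}$, called *top blocks*, and all their descendants. It is acyclic. All heights lie in $\{1,\dots,2H\}$, so there are at most $2HK^{2D-j}$ blocks of level $j$. Hence
$$n\le8HK^{2D}=2^{3D^2+O(D\log D)}.\tag{9}$$
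Each top block defines a flow from its entry to its exit. Unit arcs have station cost one. All other station costs and all damage coefficients equal $M=HK^{2D}$.

### 4.2. Finite Tolerances

The *proper path* of a level-0 block is its arc. A proper path of a higher block goes from its entry to its exit through its own arcs and through proper paths of $q$ children, of colors $1,\dots,q$. Such paths exist because $q\le K$.

**Lemma 6.** *The shortest paths from the entry to the exit of a top block are exactly its proper paths.*

*Proof.* Let $\sigma$ be the slope of the block. Every path between these nodes spans each step once, and all such paths have the same total rise. For a step of level $i$, consider $L_i(\rho)-(\sigma+\frac12)\rho$. Its increment from $\rho-1$ to $\rho$ is $K^{D-i}\rho-\sigma-\frac12$, so its unique integer minimizer is $\lfloor\sigma/K^{D-i}\rfloor$. Proper paths have this rise at every step. Summing over the steps shows that they are shortest, and that every shortest path has the same rises.

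Consequently, a shortest path uses an arc of a level-$j$ block only if that block has slope $\lfloor\sigma/K^{D-j}\rfloor$. The arcs leaving an entry node belong to its own block. The arcs leaving an exit node belong to the parents of its block, and at most one parent has the required slope. By induction on the level, whenever the path enters a child, it follows a proper path of that child and returns to the same parent. The path is therefore proper. □

**Theorem 3.** *For every fixed rational $\lambda\ge1$, there are arbitrarily large acyclic instances, with polynomially bounded data and all tolerances equal to $\lambda$, for which $z^*\ge n^{1/3-o(1)}z_{\rm CM}$.*

*Proof.* First let $\lambda=1$. The descendants of a top block form a tree, so each of its unit arcs has a color sequence in $\{1,\dots,q\}^D$. Every proper path contains one unit arc with each sequence. Assign the remaining unit arcs of the network to sequences arbitrarily. By Lemma 6, this partitions all unit arcs into $q^D$ sets, each of which captures the flow.

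The point with $x_e=q^{-D}$ on the unit arcs and all other variables zero is the average of these solutions. It thus belongs to every $\mathscr P_f$, and
$$z_{\rm CM}\le2Mq^{-D}.\tag{10}$$

An integer solution of cost less than $M$ uses only unit arcs and captures every flow. Call a block *closed* if this solution meets all its proper paths, and *open* otherwise. Let $C_j$ be the number of closed blocks of level $j$, so that $C_D=HK^D$.

Call the $K$ children of a block in one subwindow a *slot*. The slots partition the blocks of each level below $D$. Suppose that $q$ slots of a block each contain open children of all colors. Choosing color $m$ in the $m$th of these slots shows that the block is open. A closed block therefore has at least $K-q\ge K/2$ slots in which a whole color class is closed.

By Lemma 5, a slot with $m$ closed members plays this role for at most $2m$ parents. Double counting gives $C_jK/2\le2C_{j-1}$. Thus $C_0\ge(K/4)^DC_D=M/4^D$, and so $z^*\ge M/4^D$. With (9) and (10),
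$$z^*/z_{\rm CM}\ge\tfrac12(q/4)^D=2^{D^2-O(D)}\ge n^{1/3-o(1)}.$$

For $\lambda>1$, multiply the lengths by the numerator of $\lambda$. Add for each flow a direct arc of cost zero and length $\xi_f/\lambda$, which no other flow can use. The set $P_f$ now consists of this arc and the former shortest paths. Placing stations on the new arcs is free, so both bounds remain valid. □

### 4.3. Infinite Tolerances

**Corollary 1.** *There are arbitrarily large acyclic networks on which the minimum cost of a directed multicut is at least $n^{1/5-o(1)}$ times that of a fractional multicut.*

*Proof.* Give the height a second coordinate, which increases at each step by the length of that step. Let the top blocks start at every pair in $\{1,\dots,H\}\times\{1,\dots,H'\}$. Give each arc other than a unit arc a cost exceeding the number of unit arcs.

All paths between the two terminals of a flow now have the same length. By the proof of Lemma 6, all of them are proper. There are at most $4HH'K^{2D}$ unit arcs, and the value $q^{-D}$ on each is a fractional multicut.

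The count of closed blocks starts from $C_D=HH'K^D$, and shows that a multicut costs at least $HH'K^{2D}/4^D$. The gap is therefore at least $\frac14(q/4)^D$, while $n\le16HH'K^{2D}=2^{5D^2+O(D\log D)}$. □

## 5. Conclusions

We have bounded what inequalities for individual flows can achieve for the EFCP. For any fixed rational tolerance, their worst-case gap lies between $n^{1/3-o(1)}$ and $O(\sqrt{n\log n})$, whereas the pathcut inequalities alone can leave a linear gap. For polynomially bounded lengths, the upper bound is attained in randomized polynomial time up to a factor $n^{o(1)}$. The lower bound shows that a subpolynomial gap on general networks requires inequalities that couple different flows.

The exact exponent between $1/3$ and $1/2$ remains open. Our results are worst-case statements, and we have not tested the algorithm computationally. The constants in the pricing routine are large, but the rounding procedure of Section 3.2 needs only shortest path computations and accepts columns generated by any method.
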